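# Hamiltonian Deep Neural Networks Guaranteeing Two-Sided Gradient Bounds by Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian deep neural networks (H-DNNs) are known to have backward sensitivity matrices of norm at least one at any depth. This constrains only the largest singular value, and we show that the gradient of the loss can still vanish or explode on most inputs. We propose a class of H-DNNs that avoids both problems, obtained by reversing one sign in the Hamiltonian and adding two auxiliary features. With a suitable output layer, the backpropagated gradient is never smaller than the output gradient. Our main result is that, for bounded activation functions, all singular values of all sensitivity matrices, and their reciprocals, are bounded linearly in the sum of the weight norms. The bound holds for every input and every depth, with high probability over one random scalar. Finally, we prove that the sign reversal is necessary within a general family of Hamiltonian architectures, and that the linear rate is optimal.

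**Index Terms:** Deep neural networks, Hamiltonian systems, invariant cones, vanishing and exploding gradients.

## I. Introduction

Training a Deep Neural Network (DNN) by backpropagation involves the Backward Sensitivity Matrices (BSMs), which are the derivatives of later layers with respect to earlier ones. A BSM is a product with one factor per layer. Its singular values can therefore decay or grow exponentially with the depth, which causes vanishing or exploding gradients.

Several remedies are available for general architectures. Random initialization controls the spectrum before training starts [2]. Small residual branches give two-sided bounds that are exponential in the sum of their Lipschitz constants [3]. Exact norm preservation is achieved with orthogonal weights and special activation functions [4].

Another approach derives the layers from Hamiltonian dynamics [5], [6]. Galimberti, Furieri, Xu and Ferrari-Trecate [1] proved that the BSMs of suitably discretized H-DNNs are symplectic, and hence have norm at least one for all weights and depths. This inequality has since been stated for Hamiltonians with a linear term [7], higher-order integrators [8], general compositions of Hamiltonian flows [9] and graph networks [10]. The upper bounds in [1], [10] are exponential in the depth. Damping prevents explosion, but it makes the BSMs decay exponentially [11].

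These results leave two gaps. A lower bound on the norm of a BSM does not control its action on the gradient of the loss. Moreover, the singular values of a symplectic matrix come in reciprocal pairs, so every exploding direction is accompanied by a vanishing one.

### A. Contributions

This paper makes four contributions.

First, we introduce H$_3$-DNNs, whose layers differ from those of [1] by one sign. Their BSMs shrink no vector of a fixed subspace of half the state dimension. This bounds the gradient of the loss from below for every input (Theorem 2).

Second, for a subclass called H$_3^+$-DNNs, we bound the whole spectrum of every BSM (Theorem 3). For $N$ layers with bounded weights and a bounded activation function, all singular values lie between $c/N$ and $CN$ with high probability. The randomness is confined to one auxiliary scalar, and nothing is assumed about the data. General H$_3$-DNNs satisfy a polynomial bound (Theorem 4).

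Third, we show that H$_3^+$-DNNs are universal approximators and can reproduce every multilayer perceptron with an odd activation function (Proposition 2).

Finally, we classify the architectures made of Hamiltonian neurons that admit such guarantees (Theorem 5). Up to linear coordinates, they are exactly the subclasses of H$_3$-DNNs. In particular, our bounds cannot be proved for the layers of [1] without modifying them.

Several ingredients are classical. The quadratic form in Theorem 2 comes from Wojtkowski's theory of monotone symplectic matrices [12], [13]. Invariant convex cones are the basic tool of monotone dynamics [14]. Controlling all sensitivities through one derivative of a bounded monotone function is analogous to the use of Russo's formula [15]. Perturbing a worst-case input at random is the viewpoint of smoothed analysis [16]. Our layers are gradient modules of SympNets [17] with restricted signs and weights. To our knowledge, the resulting two-sided bounds and the classification are new.

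Section II defines the networks. Sections III and IV analyze them in continuous and discrete time. Section V proves the converse results, and Section VI concludes. Longer proofs are in the Appendix.

### B. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the sum of the singular values. Stacked vectors are written $(p,q)$, and $\mathbf 1$ is a vector of ones. The relation $G\succeq0$ means that $G$ is symmetric and positive semidefinite. As in [1], $\partial y/\partial x$ is the transposed Jacobian. The state dimension is $n=2d$, and
$$J=\begin{bmatrix}0&-I_d\\ I_d&0\end{bmatrix}.$$

## II. Hamiltonian Deep Neural Networks

This section recalls the architectures of [1], defines the new ones, and explains why a stronger guarantee is needed.

The activation function $\sigma$ acts entrywise and is nondecreasing, Lipschitz and nonconstant. Where it is not differentiable, $\sigma'$ denotes any nonnegative value. We set $\omega=\sup\sigma-\inf\sigma$. All upper bounds assume $\omega<\infty$, which holds for $\tanh$, the logistic function and clipped ReLU.

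### A. Existing architectures

Let $\tilde\sigma'=\sigma$ and $H=\mathbf 1^\top\tilde\sigma(Ky+b)$. Two discretizations of the associated Hamiltonian dynamics are considered in [1].

**H$_1$-DNN:** The forward Euler method, with skew-symmetric matrices $J_j$, gives
$$y_{j+1}=y_j+hJ_jK_j^\top\sigma(K_jy_j+b_j).$$

**H$_2$-DNN:** For $y=(p,q)$ and block-diagonal weights, the semi-implicit Euler method gives
$$\begin{aligned}p_{j+1}&=p_j-hK_{q,j}^\top\sigma(K_{q,j}q_j+b_{q,j}),\\ q_{j+1}&=q_j+hK_{p,j}^\top\sigma(K_{p,j}p_{j+1}+b_{p,j}).\end{aligned}\tag{1}$$
A constant coupling matrix $X$ is also allowed in [1]. If it is invertible, the substitution $p\mapsto X^{-\top}p$ removes it.

### B. From convex-concave Hamiltonians to H$_3$-DNNs

We use the system $\dot y=J\nabla H$ with
$$H(p,q,t)=\mathbf 1^\top\tilde\sigma\big(K_p(t)p+b_p(t)\big)-\mathbf 1^\top\tilde\sigma\big(K_q(t)q+b_q(t)\big).\tag{2}$$

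**H$_3$-DNN:** The semi-implicit Euler method now gives, for $j=0,\dots,N-1$,
$$\begin{aligned}p_{j+1}&=p_j+hK_{q,j}^\top\sigma(K_{q,j}q_j+b_{q,j}),\\ q_{j+1}&=q_j+hK_{p,j}^\top\sigma(K_{p,j}p_{j+1}+b_{p,j}).\end{aligned}\tag{3}$$
The step $h>0$, the weights, the biases and the number of rows of each matrix are arbitrary. Each line of (3) is called a *half-layer*. It is an H$_1$ layer with $J_j=\pm J$, so these networks belong to the framework of [1].

**H$_3^+$-DNN:** This is an H$_3$-DNN in which every row $k$ of every weight matrix lies in the cone
$$\mathcal C=\{(k_1,\bar k)\in\mathbb R\times\mathbb R^{d-1}:\ k_1\ge\|\bar k\|\}.$$

No constrained optimization is needed to train it. The last $d-1$ columns are free, and the first can be set to their row norms plus any nonnegative term. We regard the first entries of $p$ and $q$ as auxiliary features. The vector $e\in\mathbb R^n$ has ones in these two positions and zeros elsewhere.

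The size of a network is measured by
$$\Gamma=\omega h\sum_k\|k\|,\tag{4}$$
where the sum runs over all rows of all weight matrices. For bounded width and weights, $\Gamma=O(Nh)$. We write $a_k$ for the argument of $\sigma$ associated with the row $k$.

### C. Vanishing/exploding gradients

Set $y_{j+1/2}=(p_{j+1},q_j)$. For $i\le j$ in $\{0,\frac12,1,\dots,N\}$ and a loss $\mathcal L(y_N)$, define
$$M_{i,j}=\frac{\partial y_j}{\partial y_i},\qquad \delta_j=(\gamma_j,\lambda_j)=\frac{\partial\mathcal L}{\partial y_j}=M_{j,N}\delta_N,$$
where BSMs are computed by the chain rule. For an H$_3$-DNN, each $M_{i,j}$ is a product of matrices
$$\begin{bmatrix}I&0\\G&I\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}I&G\\0&I\end{bmatrix},\qquad G=h\sum_k\sigma'(a_k)kk^\top\succeq0,\tag{5}$$
where $k$ runs over the rows of one half-layer. These matrices satisfy $M^\top JM=J$, and so do their products. Hence $M^{-1}=J^\top M^\top J$, and
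$$\|M_{i,j}^{-1}\|=\|M_{i,j}\|.\tag{6}$$

The main result of [1], Theorem 3 there, states that $\|M_{j,N}\|\ge1$ for H$_2$-DNNs with a constant interconnection matrix. The next lemma shows that such a bound needs little structure.

**Lemma 1.** *If $G\succeq0$ and $Y+Y^\top\succeq0$, then $|\det(I+GY)|=|\det(I+YG)|\ge1$.*

*Proof.* Both determinants equal that of $B=I+G^{1/2}YG^{1/2}$. Since $v^\top Bv\ge\|v\|^2$ for all $v$, every singular value of $B$ is at least one. ∎

Taking $Y=J_j^\top$ shows that every BSM of every H$_1$-DNN has determinant of modulus at least one. Its spectral radius, and so every submultiplicative norm, is then at least one, even when $J_j$ varies across layers. The following example, proved in Appendix A, shows what this property fails to exclude.

**Proposition 1.** *Let $n=2$ and $\sigma(a)=\max\{-1,\min\{1,a\}\}$. For every integer $m\ge1$ and every $\eta\in(0,1)$, there is an H$_2$-DNN with $\Gamma=63m$ such that*
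$$M_{0,N}=(-1)^m\operatorname{diag}(2^m,2^{-m})$$
*on all but a fraction $\eta$ of the inputs in $[-1,1]^2$.*

On these inputs, a loss that depends only on $q_N$ has $\|\delta_0\|=2^{-m}\|\delta_N\|$.

## III. Continuous-Time Analysis

We first present the two mechanisms for the flow of (2) on $[0,T]$. In this section only, $\sigma$ is continuously differentiable and the weights are piecewise continuous. The BSM $M(\tau,t)=\partial y(t)/\partial y(\tau)$ satisfies
$$\partial_tM=MA(t),\qquad \partial_\tau M=-A(\tau)M,\qquad A=\begin{bmatrix}0&G_p\\G_q&0\end{bmatrix}.\tag{7}$$
Here $G_p$ and $G_q$ are the sums of $\sigma'(a_k)kk^\top$ over the rows of $K_p$ and $K_q$, respectively.

### A. A cone of sensitivity matrices

Let $\mathcal U=\{(k,0),(0,k):k\in\mathcal C\}$. Let $\mathcal P$ be the closure of the set of finite sums of matrices $uv^\top$ with $u,v\in\mathcal U$.

**Lemma 2.** *The set $\mathcal P$ is a convex cone that is closed under products and transposition. If $M_1,M_2,M_3\in I+\mathcal P$, then*
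$$\|M_2-I\|_*\le2\,e^\top(M_1M_2M_3-I)e.\tag{8}$$

*Proof.* For $k,k'\in\mathcal C$, we have $k^\top k'\ge k_1k_1'-\|\bar k\|\|\bar k'\|\ge0$ and $\|k\|\le\sqrt2k_1$. Thus
$$u^\top v\ge0,\qquad \|u\|\le\sqrt2\,e^\top u\qquad(u,v\in\mathcal U).\tag{9}$$
Closure under products follows from $(uv^\top)(u'v'^\top)=(v^\top u')\,uv'^\top$. The other closure properties are immediate.

By (9), $\|uv^\top\|_*=\|u\|\|v\|\le2e^\top uv^\top e$. The triangle inequality and continuity give
$$\|X\|_*\le2e^\top Xe\qquad(X\in\mathcal P).$$
Expanding the product shows that $M_1M_2M_3-M_2\in\mathcal P$. Hence $e^\top M_2e\le e^\top M_1M_2M_3e$, and (8) follows. ∎

Thus one scalar derivative of the whole network dominates the BSMs of all its parts.

### B. Non-vanishing and non-exploding gradients

**Theorem 1.** *Consider the flow of (2).*

*i) If $\mathcal L$ depends only on $p(T)+q(T)$, then $\|\delta(\tau)\|\ge\|\delta(T)\|$ for all $\tau\in[0,T]$.*

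*ii) If all rows lie in $\mathcal C$, then for every $\bar y\in\mathbb R^n$ the trajectories with $y(0)=\bar y+\xi e$ satisfy*
$$\int_{\mathbb R}\max_{\tau\le t}\|M(\tau,t)-I\|_*\,d\xi\le2\omega\int_0^T\sum_k\|k(t)\|\,dt.$$

*Proof.* i) By (7),
$$\frac{d}{d\tau}\gamma^\top\lambda=-\lambda^\top G_p\lambda-\gamma^\top G_q\gamma\le0.$$
Since $\gamma(T)=\lambda(T)$, we obtain $\|\delta(\tau)\|^2\ge2\gamma(\tau)^\top\lambda(\tau)\ge\|\delta(T)\|^2$.

ii) We have $A(t)\in\mathcal P$, so the Peano–Baker series for (7) gives $M(\tau,t)\in I+\mathcal P$. Define
$$g(\xi)=e^\top\big(y(T)-y(0)\big)=\int_0^T\sum_kk_1\sigma(a_k)\,dt.$$
Then $g'(\xi)=e^\top(M(0,T)-I)e$. Applying (8) to $M(0,T)=M(0,\tau)M(\tau,t)M(t,T)$ bounds the integrand in ii) by $2g'(\xi)$. The range of $g$ has length at most $\omega\int_0^T\sum_kk_1\,dt$, which proves the claim. ∎

## IV. Discrete-Time Analysis

Both mechanisms survive discretization, for every step size and for nonsmooth activation functions.

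### A. Non-vanishing gradients for H$_3$-DNNs

**Theorem 2.** *Every BSM $M$ of an H$_3$-DNN satisfies $\|M\delta\|\ge\|\delta\|$ for all $\delta=(v,v)$, $v\in\mathbb R^d$. In particular, at least $d$ of its singular values are at least one. If the output layer reads $p_N+q_N$, then*
$$\|\delta_j\|\ge\|\delta_N\|\tag{10}$$
*for every layer, input and loss.*

*Proof.* Let $V(\gamma,\lambda)=2\gamma^\top\lambda$. The matrices (5) increase $V$ by $2\gamma^\top G\gamma\ge0$ and $2\lambda^\top G\lambda\ge0$, respectively. For $\delta=(v,v)$ it follows that
$$\|M\delta\|^2\ge V(M\delta)\ge V(\delta)=\|\delta\|^2.$$
The min-max principle gives the statement on singular values. A loss that depends on $p_N+q_N$ has $\gamma_N=\lambda_N$, which gives (10). ∎

The bound passes to the parameters. Let $\theta_j$ collect the weights and biases of layer $j$, and let $\alpha_j$ be the smaller of the norms of its two activation vectors.

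**Corollary 1.** *If the output layer reads $p_N+q_N$, then*
$$\|\nabla_{\theta_j}\mathcal L\|\ge\frac{h\,\alpha_j\,\|\delta_N\|}{\sqrt{1+\|y_{j+1/2}\|^2}}.$$

*Proof.* Let $K$, $b$ and $s$ be the weights, biases and activation vector of the second line of (3). Since $\lambda_{j+1}=\lambda_{j+1/2}$, differentiation gives
$$\nabla_K\mathcal L-(\nabla_b\mathcal L)\,p_{j+1}^\top=h\,s\,\lambda_{j+1/2}^\top.$$
By the Cauchy–Schwarz inequality,
$$h^2\|s\|^2\|\lambda_{j+1/2}\|^2\le(1+\|p_{j+1}\|^2)\big(\|\nabla_K\mathcal L\|_F^2+\|\nabla_b\mathcal L\|^2\big).$$
The first line of (3) gives the same inequality with $\gamma_{j+1/2}$ and $q_j$. Add the two and use (10). ∎

This estimate does not involve $\sigma'$, so it remains useful when neurons saturate at nonzero values.

### B. Two-sided bounds for H$_3^+$-DNNs

For an input $y_0$, define
$$\rho(y_0)=\max_{i\le j}\|M_{i,j}-I\|_*.$$
We can now state the main result.

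**Theorem 3.** *For every H$_3^+$-DNN and every $\bar y\in\mathbb R^n$,*
$$\int_{\mathbb R}\rho(\bar y+\xi e)\,d\xi\le2\omega h\sum_kk_1\le2\Gamma.\tag{11}$$
*Consequently, let $R>0$, $\eta\in(0,1)$ and $y_0=\bar y+\xi e$, with $\xi$ uniform on $[-R,R]$. With probability at least $1-\eta$,*
$$\Big(1+\frac{\Gamma}{\eta R}\Big)^{-1}\|\delta\|\le\|M_{i,j}\delta\|\le\Big(1+\frac{\Gamma}{\eta R}\Big)\|\delta\|\tag{12}$$
*holds simultaneously for all $i\le j$ and all $\delta\in\mathbb R^n$.*

*Proof.* Zero rows have no effect and can be discarded, so $k_1>0$ for every row. The matrices (5) belong to $I+\mathcal P$, and hence so do all BSMs. Applying (8) to $M_{0,N}=M_{0,i}M_{i,j}M_{j,N}$ gives
$$\rho\le2e^\top(M_{0,N}-I)e.\tag{13}$$

Next we justify the chain rule along the line $\bar y+\xi e$. Let $\xi'>\xi$. The difference of the two trajectories is propagated by the transposes of the matrices (5), with $\sigma'$ replaced by nonnegative difference quotients. Therefore
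$$y_j(\xi')-y_j(\xi)=(\xi'-\xi)(I+X)e\quad\text{for some }X\in\mathcal P.$$
Each $a_k$ has the form $v^\top y_j+b$, with $v\in\mathcal U$ and $v^\top e=k_1$. Since $v^\top Xe\ge0$ by (9),
$$a_k(\xi')-a_k(\xi)\ge k_1(\xi'-\xi).$$
So $\xi\mapsto a_k$ has a Lipschitz inverse. For almost every $\xi$, all the $a_k$ then avoid the null set where $\sigma$ is not differentiable.

The function
$$g(\xi)=e^\top(y_N-y_0)=h\sum_kk_1\sigma\big(a_k(\xi)\big)$$
is Lipschitz, and $g'=e^\top(M_{0,N}-I)e$ almost everywhere. Its range has length at most $\omega h\sum_kk_1$. Integrating (13) proves (11).

Finally, (11) gives $\mathbb E\rho\le\Gamma/R$. By Markov's inequality, $\rho\le\Gamma/(\eta R)$ with probability at least $1-\eta$. By (6), $\|M_{i,j}^{-1}\|=\|M_{i,j}\|\le1+\rho$, which proves (12). ∎

For comparison, [1, Proposition 1] bounds the continuous-time BSM by $\sqrt n\exp(QT)$, where $T$ corresponds to $Nh$ and $Q$ is quadratic in the weights. The factor in (12) is linear in $T$ and in the weights. It has no explicit dependence on $n$ or on the slope of $\sigma$.

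*Sharpness.* The first inequality in (11) can be an equality at every depth. Take $K_{q,j}=0$, and let the other rows satisfy $k_1=\|\bar k\|$. Then $p_j$ is constant across layers, $da_k/d\xi=k_1$, and
$$\rho=h\sum_k\sigma'(a_k)\|k\|^2=2h\sum_kk_1^2\sigma'(a_k),$$
whose integral is $2\omega h\sum_kk_1$. Moreover, repeating one neuron $N$ times gives $\|M_{0,N}-I\|=Nh\sigma'(a_k)\|k\|^2$. By (6), the orders $N$ and $1/N$ in (12) are both optimal.

*Implementation.* One stores the data in the $n-2$ ordinary features and sets both auxiliary features to $\xi$. If $\xi$ is drawn afresh, (12) applies at each training iteration, whatever the current weights.

A bad draw can also be detected. Computing $g'(\xi)$ takes one Jacobian-vector product, and $\mathbb Eg'\le\Gamma/(2R)$. Redrawing until $g'(\xi)\le\Gamma/R$ therefore takes at most two trials on average. By (13), the accepted draw satisfies $\rho\le2\Gamma/R$ with certainty.

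### C. Polynomial bounds for general H$_3$-DNNs

Without the cone condition, the sign reversal alone excludes exponential growth on average. Define
$$\mu(y_0)=\max_{i\le j}\|M_{i,j}\|,\qquad y^\pm=\frac{p\pm q}{\sqrt2}.$$
By (6), all singular values of all BSMs lie in $[1/\mu,\mu]$. The next result is proved in Appendix B.

**Theorem 4.** *Consider any H$_3$-DNN. Fix $y_0^-$, and let $y_0^+$ be uniform on a ball of radius $R$ in $\mathbb R^d$. Then*
$$\mathbb E\,\mu\le3\,(1+\Gamma/R)^d.$$

### D. Expressivity

The cone condition and the random feature are compatible with approximation. The following proposition is proved in Appendix C.

**Proposition 2.** *Fix $h>0$.*

*i) Let $\sigma$ be bounded, $\mathcal X\subset\mathbb R^r$ compact, $f:\mathcal X\to\mathbb R^{r'}$ continuous and $R,\epsilon>0$. Take $d=1+r+r'$ and the inputs $p_0=(\xi,0,0)$, $q_0=(\xi,x,0)$. For some H$_3^+$-DNN, the last $r'$ entries of $p_N+q_N$ are within $\epsilon$ of $f(x)$ for all $x\in\mathcal X$ and $|\xi|\le R$.*

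*ii) Let $\sigma$ be odd, and consider a perceptron $x_l=\sigma(W_lx_{l-1}+b_l)$, $l=1,\dots,L$. Take $d=1+\sum_{l=0}^L\dim x_l$ and the inputs $p_0=0$, $q_0=(0,x_0,0)$. For some H$_3^+$-DNN with $L$ nonzero half-layers and twice as many neurons, the last block of $p_N+q_N$ equals $x_L$ for all $x_0$.*

## V. Necessity of the Architecture

We now ask which Hamiltonian networks satisfy bounds like those of Theorems 2 and 4.

**Definition 1.** A *unit* is a pair $(k,\varepsilon)$ with $k\in\mathbb R^n\setminus\{0\}$ and $\varepsilon=\pm1$. It defines the layers
$$y\mapsto y+\varepsilon hJk\,\sigma(k^\top y+b),$$
which are exact flows of the Hamiltonians $\varepsilon\tilde\sigma(k^\top y+b)$. An *architecture* is a set $\mathcal D$ of units that is closed under positive scaling of $k$ and whose vectors span $\mathbb R^n$. A *$\mathcal D$-network* is a finite composition of such layers, with any step size and biases. The quantities $\Gamma$ and $\mu$ are defined as before.

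Every half-layer of (1) or (3) is a composition of units. H$_2$-DNNs use the vectors $(\kappa,0)$ and $(0,\kappa)$, $\kappa\in\mathbb R^d$, all with sign $+1$. H$_3$-DNNs give the vectors $(0,\kappa)$ the sign $-1$. The gradient modules of [17] allow both signs.

**Theorem 5.** *For an architecture $\mathcal D$, the following statements are equivalent.*

*a) There are a $d$-dimensional subspace $W$ and $c>0$ such that $\|M\delta\|\ge c\|\delta\|$ for all $\delta\in W$ and all BSMs $M$ of all $\mathcal D$-networks.*

*b) There is a constant $C$ such that, for every bounded $\sigma$ and every $\mathcal D$-network, the mean of $\mu$ over any ball of any radius $R$ in $\mathbb R^n$ is at most $C(1+\Gamma/R)^d$.*

*c) Any two units with the same sign satisfy $k'^\top Jk=0$.*

*When they hold, one linear change of coordinates turns every $\mathcal D$-network into an H$_3$-DNN. Moreover, for every architecture:*

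*i) statement a) fails for all subspaces of dimension greater than $d$;*

*ii) at any prescribed input, $\|M_{0,N}\|$ grows exponentially in $N$ for some bounded sequence of units, a fixed step size and suitable biases.*

The proof is in Appendix D. Condition c) fails for H$_2$-DNNs and for SympNets built from gradient modules, so neither class has property a) or b). Part i) shows that the dimension in Theorem 2 is optimal. Part ii) shows that the exceptional set in Theorem 3 cannot be removed.

## VI. Conclusion

Reversing one sign in an H-DNN turns a lower bound on the norm of the BSMs into a lower bound on the gradient of the loss. With two auxiliary features, it also gives two-sided bounds on all singular values, at the optimal linear rate.

As in [1], the guarantees concern individual examples, and gradients of different examples can still cancel in a batch. We have not tested the networks numerically. In particular, the practical choice of $R$ remains to be studied, since a larger value improves (12) but perturbs the output more. We also do not know whether the exponent $d$ in Theorem 4 can be lowered for $d\ge2$.

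## References

[1] C. L. Galimberti, L. Furieri, L. Xu, and G. Ferrari-Trecate, "Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design," *IEEE Trans. Autom. Control*, 2023. Numbering refers to arXiv:2105.13205.

[2] W. Tarnowski, P. Warchoł, S. Jastrzębski, J. Tabor, and M. A. Nowak, "Dynamical isometry is achieved in residual networks in a universal way for any activation function," arXiv:1809.08848.

[3] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen, "Invertible residual networks," *ICML*, 2019.

[4] C. Anil, J. Lucas, and R. Grosse, "Sorting out Lipschitz function approximation," *ICML*, 2019.

[5] E. Haber and L. Ruthotto, "Stable architectures for deep neural networks," arXiv:1705.03341.

[6] B. Chang, L. Meng, E. Haber, L. Ruthotto, D. Begert, and E. Holtham, "Reversible architectures for arbitrarily deep residual neural networks," arXiv:1709.03698.

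[7] M. Zakwan, M. d'Angelo, and G. Ferrari-Trecate, "Universal approximation property of Hamiltonian deep neural networks," arXiv:2303.12147.

[8] S. Maslovskaya and S. Ober-Blöbaum, "Symplectic methods in deep learning," arXiv:2406.04104.

[9] B. K. Tapley, "Symplectic neural networks based on dynamical systems," arXiv:2408.09821.

[10] S. Heilig, A. Gravina, A. Trenta, C. Gallicchio, and D. Bacciu, "Port-Hamiltonian architectural bias for long-range propagation in deep graph networks," *ICLR*, 2025.

[11] M. Zakwan, L. Xu, and G. Ferrari-Trecate, "Robust classification using contractive Hamiltonian neural ODEs," arXiv:2203.11805.

[12] M. Wojtkowski, "Invariant families of cones and Lyapunov exponents," *Ergodic Theory Dynam. Systems*, vol. 5, 1985.

[13] C. Liverani and M. Wojtkowski, "Ergodicity in Hamiltonian systems," *Dynamics Reported*, vol. 4, 1995.

[14] M. W. Hirsch and H. Smith, "Monotone dynamical systems," in *Handbook of Differential Equations: Ordinary Differential Equations*, vol. 2, Elsevier, 2005.

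[15] L. Russo, "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[17] P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis, "SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems," arXiv:2001.03750.

[18] V. P. Potapov, "The multiplicative structure of J-contractive matrix functions," *Amer. Math. Soc. Transl. (2)*, vol. 15, 1960.

[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[20] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, 1989.

[21] J. McLaughlin, "Some groups generated by transvections," *Arch. Math.*, vol. 18, 1967.

## Appendix: Proofs

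### A. Proof of Proposition 1

We realize the classical baker's map, up to sign, outside a small set. Choose an integer $\ell\ge3m/\eta$, set $h=1/\ell$, and take all biases to be zero. The half-layers of (1) can be applied in any order by inserting zero weights.

For $a\in\{\frac12,1,2,3\}$, consider the shears
$$P_a:\ p\mapsto p-aq,\qquad Q_a:\ q\mapsto q+ap.$$
Each is computed by $16a\ell$ half-layers with weight $1/4$, provided that the coordinate being read has modulus less than $4$. Applying $P_1,Q_1,P_3,Q_{1/2},P_2$ in this order gives
$$(p,q)\to(p-q,q)\to(p-q,p)\to(-2p-q,p)\to(-2p-q,-\tfrac q2)\to(-2p,-\tfrac q2).$$
For inputs in $[-1,1]^2$, all these coordinates have modulus at most $3$.

Append the half-layers $q\mapsto q+\frac12\sigma(\ell p/2)$ and $p\mapsto p-\sigma(\ell q)$, whose weights are $\ell/2$ and $\ell$. Call the resulting block $F$. It contributes $2(30+\frac12+1)=63$ to $\Gamma$. On the open set
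$$O=\{1/\ell<|p|<1,\ |q|<1-2/\ell\},$$
both appended neurons are saturated, and
$$F(p,q)=-\Big(2p-\operatorname{sgn}p,\ \frac{q+\operatorname{sgn}p}{2}\Big)\in[-1,1]^2.$$
The derivative of $F$ on $O$ is $-\operatorname{diag}(2,\frac12)$.

The set $O$ misses at most a fraction $3/\ell$ of the square, and $F$ is an area-preserving bijection of the plane. For each $i$, the inputs whose orbit first lies outside $O$ after $i$ blocks therefore form a fraction at most $3/\ell$. Summing over $i=0,\dots,m-1$ proves the claim for $F^m$. ∎

### B. Proof of Theorem 4

We use the orthogonal coordinates $(y^+,y^-)$, in which $V=\|y^+\|^2-\|y^-\|^2$. Write a product $M$ of matrices (5) as
$$M=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad \Delta(M)=|\det A|.$$

*Step 1: $\|M\|\le3\Delta(M)$.* The block estimates in this step are classical for indefinite forms [18]. Neither $M$ nor $M^\top$ decreases $V$. Applying them to vectors $(v,0)$ gives
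$$A^\top A\succeq I+C^\top C,\qquad AA^\top\succeq I+BB^\top.$$
Thus every singular value of $A$ is at least one, so $\|A\|\le\Delta(M)$. Also, $\|CA^{-1}\|\le1$ and $\|A^{-1}B\|\le1$.

Let $S=D-CA^{-1}B$. The matrix $M$ maps $(-A^{-1}Bv,v)$ to $(0,Sv)$. Monotonicity of $V$ then gives $\|S\|\le1$. From
$$M=\begin{bmatrix}I\\CA^{-1}\end{bmatrix}A\begin{bmatrix}I&A^{-1}B\end{bmatrix}+\begin{bmatrix}0&0\\0&S\end{bmatrix},$$
we obtain $\|M\|\le2\|A\|+1\le3\Delta(M)$.

*Step 2: additional factors do not decrease $\Delta$.* In these coordinates, a matrix (5) has upper left block $I+G/2$ and off-diagonal blocks $\pm G/2$. Multiplying $M$ by it on the left or on the right replaces $A$ by
$$\big(I+\tfrac12G(I\pm CA^{-1})\big)A\qquad\text{or}\qquad A\big(I+\tfrac12(I\pm A^{-1}B)G\big).$$
By Step 1, $I\pm CA^{-1}$ and $I\pm A^{-1}B$ have positive semidefinite symmetric parts. Lemma 1 shows that $\Delta$ does not decrease. Hence $\mu\le3\Delta(M_{0,N})$.

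*Step 3: integration.* Consider two inputs $y_0,\hat y_0$ with $y_0^-=\hat y_0^-$. The difference of their trajectories is propagated by matrices of the form (5), with difference quotients in place of $\sigma'$. Therefore
$$\|y_j^+-\hat y_j^+\|^2\ge2(p_j-\hat p_j)^\top(q_j-\hat q_j)\ge\|y_0^+-\hat y_0^+\|^2.\tag{14}$$
In particular, the Lipschitz map $\Phi:y_0^+\mapsto y_N^+$ is injective.

The maps $y_0^+\mapsto p_j$ and $y_0^+\mapsto q_j$ are Lipschitz, so the second inequality in (14) shows that their inverses are Lipschitz too. Their preimages of null sets are therefore null. Consequently, for almost every $y_0^+$, the function $\sigma$ is differentiable at $a_k$ for every nonzero row $k$. At such points, $|\det D\Phi|=\Delta(M_{0,N})$.

The displacement $y_N^+-y_0^+=(h/\sqrt2)\sum_kk\,\sigma(a_k)$ stays within distance $\Gamma$ of a fixed vector. So $\Phi$ maps a ball $\mathcal B$ of radius $R$ into a ball of radius $R+\Gamma$. The area formula for injective Lipschitz maps [19, Section 3.3] gives
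$$\int_{\mathcal B}|\det D\Phi|=\operatorname{vol}\Phi(\mathcal B)\le(1+\Gamma/R)^d\operatorname{vol}\mathcal B.$$
Together with Step 2, this proves the theorem. ∎

### C. Proof of Proposition 2

i) We adapt Cybenko's argument [20] to show that the functions $\sigma(\alpha\xi+w^\top x+b)$ with $\alpha>\|w\|$ span a dense subspace of $C([-R,R]\times\mathcal X)$.

Suppose that a finite signed measure $\nu$ annihilates them. Fix $\alpha>\|w\|$, and let $\nu'$ be the image of $\nu$ under $(\xi,x)\mapsto\alpha\xi+w^\top x$. Then $\nu'$ annihilates $t\mapsto\sigma(\beta(t-\tau))$ for all $\beta>0$ and $\tau\in\mathbb R$. If $\tau$ is not an atom of $\nu'$, letting $\beta\to\infty$ gives
$$(\inf\sigma)\,\nu'((-\infty,\tau))+(\sup\sigma)\,\nu'((\tau,\infty))=0.$$
Subtracting two such identities shows that $\nu'$ vanishes on every interval whose endpoints are not atoms. Hence $\nu'=0$.

The Fourier transform of $\nu$ thus vanishes on the open cone $\alpha>\|w\|$. It is analytic, so $\nu=0$. Density follows from the Hahn–Banach theorem.

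Now approximate $f(x)$ within $\epsilon$ by a finite sum $\sum_ic_i\sigma(\alpha_i\xi+w_i^\top x+b_i)$, with $\alpha_i>\|w_i\|$ and $c_i\in\mathbb R^{r'}$. Set $K_{p,j}=0$, so that $q_j=(\xi,x,0)$ for all $j$. In the matrices $K_{q,j}$, use each row $(\alpha_i,w_i,c_i/(h\ell))$ a total of $\ell$ times, with bias $b_i$. For large $\ell$, these rows lie in $\mathcal C$. The last block of $p_N+q_N$ is then the required sum.

ii) Split $p$ and $q$ into the auxiliary entry and blocks $0,\dots,L$ of sizes $\dim x_l$. Consider neuron $i$ of perceptron layer $l$, with weights $w$ and bias $b$. Let $\bar k$ contain $w$ in block $l-1$, the value $1/(2h)$ in position $i$ of block $l$, and zeros elsewhere. Put the rows $(\|\bar k\|,\bar k)$ and $(\|\bar k\|,-\bar k)$, with biases $b$ and $-b$, in half-layer $l$.

We claim that, before half-layer $l$, both auxiliary entries and all blocks of index at least $l$ are zero, and the vector being read holds $x_{l-1}$ in block $l-1$. This is true for $l=1$. If it is true for $l$, then, since $\sigma$ is odd, the two rows add
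$$\big(0,\ 2h\bar k\,\sigma(w^\top x_{l-1}+b)\big)$$
to the other vector. Summing over $i$ writes $x_l$ into its block $l$ and otherwise changes only its block $l-1$. This proves the claim for $l+1$, and the last half-layer gives the result. ∎

### D. Proof of Theorem 5

Write $\Omega(u,v)=u^\top Jv$, and let $U^\perp$ denote the $\Omega$-orthogonal complement of a subspace $U$. Define
$$E_k(t)\delta=\delta+t\,\Omega(\delta,k)\,k.$$
The BSM of a unit is $E_k(\varepsilon h\sigma'(k^\top y+b))$. Let $\mathcal S$ be the semigroup generated by the matrices $E_k(\varepsilon t)$ with $(k,\varepsilon)\in\mathcal D$ and $t\ge0$.

Every BSM belongs to $\mathcal S$. Conversely, every element of $\mathcal S$ is a BSM at any prescribed input and step size. Indeed, choose $a$ where $\sigma$ has a positive derivative. Scale each $k$ to obtain the desired $t$, and choose the biases successively so that every argument of $\sigma$ equals $a$.

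*1) Condition c) implies a) and b).* Let $L_+$ and $L_-$ be the spans of the vectors with sign $+1$ and $-1$. The form $\Omega$ vanishes on each, so each has dimension at most $d$. Since they span $\mathbb R^n$, they are complementary and $\Omega$ pairs them nondegenerately.

Choosing dual bases gives a matrix $\Psi$ with $\Psi^\top J\Psi=J$, whose first $d$ columns span $L_+$ and whose last $d$ columns span $L_-$. In the coordinates $\Psi^\top y$, the unit $(k,\varepsilon)$ becomes $(\Psi^{-1}k,\varepsilon)$. This is either $((\kappa,0),+1)$ or $((0,\kappa),-1)$, and so it defines a half-layer of (3).

The change of coordinates alters norms and $\Gamma$ by bounded factors. Theorem 2 therefore gives a). It also maps a ball of radius $R$ into a product of two balls in $(y^+,y^-)$, with radii comparable to $R$ and comparable total volume. Theorem 4 and Fubini's theorem give b).

*2) Condition b) implies c).* Suppose that two units $(k,\varepsilon)$ and $(k',\varepsilon)$ violate c). After exchanging and scaling them, we may assume that $\varepsilon\Omega(k',k)=1$.

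Set $u=k^\top y$ and $v=k'^\top y$. Complete these to linear coordinates using $n-2$ functionals that vanish on $Jk$ and $Jk'$. With zero biases, the units $(\beta k,\varepsilon)$ and $(\beta k',\varepsilon)$ act as
$$v\mapsto v+h\beta\sigma(\beta u)\qquad\text{and}\qquad u\mapsto u-h\beta\sigma(\beta v),$$
and fix the other coordinates. They can therefore implement the networks of Proposition 1, with $\Gamma=O(m)$ uniformly in $\eta$.

Fix a ball on which $|u|,|v|\le1$. Under the uniform law on this ball, $(u,v)$ has a bounded density. For small $\eta$, the matrix $M_{0,N}$ thus has an eigenvalue of modulus $2^m$ on at least half of the ball. This contradicts b) as $m\to\infty$.

*3) Condition a) implies c), and part i) holds.* Both statements follow from the next lemma, because the subspace $W$ would intersect $Z$ nontrivially. Groups generated by such matrices are classified in [21]. We give a direct argument that also accounts for the signs.

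**Lemma 3.** *There is a subspace $Z$ with $\dim Z\ge d$ such that $\inf_{M\in\mathcal S}\|M\delta\|=0$ for every $\delta\in Z$. If c) fails, one can take $\dim Z>d$.*

*Proof.* The statement involves only the symplectic form $\Omega$, so it applies to any symplectic space. We use induction on $d$. The case $d=0$ is trivial.

Suppose first that c) holds. In the coordinates of step 1), the spanning assumption shows that $\mathcal S$ contains
$$\begin{bmatrix}I&G\\0&I\end{bmatrix}\begin{bmatrix}I&0\\G'&I\end{bmatrix}$$
for some positive definite $G$ and $G'$. Conjugation by a suitable $\operatorname{diag}(P,P^{-\top})$ makes $G=I$ and $G'$ diagonal. The product then splits into $d$ blocks of size two, each with determinant one and trace greater than two. It has $d$ eigenvalues in $(0,1)$, and we take $Z$ to be its stable subspace.

Suppose now that c) fails. We may replace $\mathcal S$ by its closure $\bar{\mathcal S}$, which is also a semigroup. Define the closed set
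$$\mathcal K=\{k\in\mathbb R^n:\ E_k(t)\in\bar{\mathcal S}\text{ for all }t\in\mathbb R\}.$$
We use the following fact.

$(*)$ *Let $\Omega(k',k)\neq0$, and suppose that for one sign $\varepsilon$, both $E_k(\varepsilon t)$ and $E_{k'}(\varepsilon t)$ lie in $\bar{\mathcal S}$ for all $t\ge0$. Let $\Pi=\operatorname{span}(k,k')$. Then $\bar{\mathcal S}$ contains $SL(\Pi)$, extended by the identity on $\Pi^\perp$. In particular, $\Pi\subset\mathcal K$.*

To prove it, normalize $\varepsilon\Omega(k',k)=1$. Both families fix $\Pi^\perp$, and in the basis $(k,k')$ they act on $\Pi$ as
$$\begin{bmatrix}1&t\\0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&0\\-t&1\end{bmatrix}.$$
Their product with parameters $t$ and $1/t$ has trace one and determinant one, so it has order six. The inverses of both factors therefore lie in $\bar{\mathcal S}$. Upper and lower shears generate $SL(\Pi)$, which proves $(*)$.

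Let $U$ be a subspace of largest dimension contained in $\mathcal K$. Since c) fails, $(*)$ gives $U\neq\{0\}$.

Consider a unit $(k,\varepsilon)$ with $k\notin U^\perp$. Fact $(*)$ applies to $k$ and every $u\in U$ with $\Omega(u,k)\neq0$. These $u$ are dense in $U$, and $\mathcal K$ is closed. Hence $U+\mathbb Rk\subset\mathcal K$, and maximality gives $k\in U$.

Thus the vector of every unit lies in $U$ or in $U^\perp$. These vectors span $\mathbb R^n$, and $\dim U+\dim U^\perp=n$. It follows that $\mathbb R^n=U\oplus U^\perp$, that both summands are symplectic, and that the units in $U^\perp$ span $U^\perp$.

By induction, there is a subspace $Z'\subset U^\perp$ with $\dim Z'\ge\frac12\dim U^\perp$ whose vectors can be made arbitrarily small by elements of $\mathcal S$ that fix $U$ pointwise. Each nonzero $u\in U$ lies in a plane $\Pi\subset U$ on which $\Omega$ is nondegenerate. By $(*)$, $u$ can be made arbitrarily small by elements of $\bar{\mathcal S}$ that fix $U^\perp$ pointwise. So $Z=U\oplus Z'$ has the required property, and
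$$\dim Z\ge d+\tfrac12\dim U>d.\qquad∎$$

*4) Part ii) holds.* Since the vectors of $\mathcal D$ span $\mathbb R^n$, there are units $(k,\varepsilon)$ and $(k',\varepsilon')$ with $\Omega(k',k)\ne0$. On $\operatorname{span}(k,k')$, the matrix $E_k(\varepsilon t)E_{k'}(\varepsilon't)$ has determinant one and trace
$$2-\varepsilon\varepsilon't^2\,\Omega(k',k)^2.$$
For large $t$, it has an eigenvalue of modulus greater than one. Its powers grow exponentially. They are realized at the prescribed input by alternating two fixed units with suitable biases. ∎
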